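# Reweighting Past Iterations Makes Counterfactual Regret Minimization Converge Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) solves imperfect-information games by running Regret Matching at every decision node. Its fastest variants weight the iterations unequally, but little is known about how much weights can achieve. This work shows that weights alone give exponential convergence, provided the weights of earlier iterations may be revised.

Our variant, RW-CFR, applies Regret Matching to a nonnegative weighted sum of past regrets, with no prediction or step size. It stores past iterations and chooses their weights by solving one convex program per iteration. In every finite perfect-recall game with $N$ actions in total and payoff range $\Delta$, it reaches an $\epsilon$-coarse correlated equilibrium within $\lceil 8N\log_2(1+N\Delta^2/\epsilon^2)\rceil$ exact tree traversals. In two-player zero-sum games, it reaches exploitability $\epsilon$ within the same number. No condition number appears. The underlying regret bound adapts to the dimension of the observed regrets and is optimal against adversarial losses, up to a constant factor in the number of iterations. By contrast, simultaneous CFR and CFR+ with shared, unrevised weights need $\Omega(1/\epsilon)$ iterations on $6\times6$ games, however the weights are chosen.

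## 1 Introduction

In imperfect-information games (IIGs), players act without seeing everything their opponents know. The standard way to approximate an equilibrium of a large IIG is CFR [Zinkevich et al., 2007], which runs Regret Matching (RM) [Hart and Mas-Colell, 2000] at each decision node and averages the resulting strategies.

Much of the practical progress on CFR has come from changing how iterations are weighted. CFR+ [Tammelin, 2014] weights the average, and Discounted CFR [Brown and Sandholm, 2019] also weights the regrets. Greedy weights [Zhang et al., 2022] selects the newest weight at runtime. Xu et al. [2024] derive weighted CFR+ from mirror descent, combine it with the predictions of PCFR+ [Farina et al., 2021], and ask whether suitable weights can yield an $O(1/T)$ rate. The worst-case guarantees in these works remain $O(1/\sqrt T)$.

Faster guarantees have come from changing the local update. Modified predictive RM+ achieves $O(1/T)$ in zero-sum matrix games [Farina et al., 2023; Zhang et al., 2025]. The rate extends to zero-sum IIGs that have a fully mixed or full-reach equilibrium [Zhang et al., 2025; Sullins and Kash, 2026]. Li and Huang [2026] obtain linear convergence in matrix games, at a rate that depends on the payoffs. In general-sum normal-form games, multiplicative optimism gives $O(1/T)$ [Soleymani and Piliouras, 2026]. To our knowledge, no CFR variant has been shown to need only polynomially many iterations in the game size and $\log(1/\epsilon)$.

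We leave RM unchanged and remove a restriction on the weights. In a weighting sequence, the ratio between the weights of two past iterations never changes. We allow it to change, and obtain the following results.

- With unrevised weights shared by the players, simultaneous CFR and CFR+ cannot beat $\Omega(1/T)$ on $6\times6$ zero-sum games, even if the weights are tailored to the game.
- With unrestricted memory, Reweighted CFR (RW-CFR) converges at rate $2^{-\Omega(T/N)}$ in every finite perfect-recall game, for any number of players. Applied to trigger regrets, the same rule finds extensive-form correlated equilibria at rate $2^{-\Omega(T/N^2)}$.
- The rule adapts to regrets that lie in or near a low-dimensional subspace, and to regrets that change slowly. Under any memory limit, it retains an $O(1/\sqrt T)$ rate.
- Its dimension-dependent regret bound is optimal against adversarial losses. In multiplayer games, linear dependence on $N$ is necessary for every reweighting rule.

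Logarithmic dependence on $1/\epsilon$ is known outside the CFR family. Zero-sum games are linear programs. Correlated equilibria can be found by the ellipsoid method [Papadimitriou and Roughgarden, 2008; Huang and von Stengel, 2008], and the cutting-plane method of Vaidya [1996] needs a number of oracle calls nearly linear in the dimension. Our contribution is that RM itself attains such a count through a simple choice of weights. The $\tilde O(\epsilon^{-2/3})$ query bound for matrix games [Karmarkar et al., 2026] is incomparable, and is better for large games at moderate accuracy.

The rule draws on several earlier ideas. Wolfe [1976] revises the weights of stored vectors and discards those that reach zero. Nesterov and Vial [1999] use logarithmic terms to center homogeneous cutting planes. Counting vectors through a determinant is familiar from the second-order perceptron [Cesa-Bianchi et al., 2005]. Rodomanov and Nesterov [2023] combine a dimension-free rate with an exponential one, with the square of the dimension in the exponent.

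## 2 Preliminaries

### 2.1 Sequential Decision Process

We follow the notation of Xu et al. [2024], but allow any number of players. The game is finite and has perfect recall. Each player's terminal losses lie in an interval of length $\Delta$.

Player $i$ has a tree of **decision nodes** $\mathcal J_i$ with a dummy root. Node $j$ has $n_j$ actions and a **local strategy** $x_j$, a distribution over those actions. The set $C_{j,a}$ contains the player's decision nodes that can directly follow action $a$ at $j$. A **sequence-form strategy** $\dot x$ assigns to $(j,a)$ the product of the player's action probabilities up to and including $(j,a)$. We write

$$N=\sum_i\sum_{j\in\mathcal J_i}n_j,\qquad J=\max_i|\mathcal J_i|\le N.$$

A distribution over strategy profiles is an **$\epsilon$-coarse correlated equilibrium** ($\epsilon$-CCE) if no player gains more than $\epsilon$ by committing to a fixed strategy. In a two-player zero-sum (2p0s) game, the **exploitability** of a profile is the mean of the two players' best-response gains.

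### 2.2 Counterfactual Regret Minimization

All updates in this paper are simultaneous, and all traversals are exact. In iteration $t$, the other players' strategies determine a player's sequence-form loss $\dot\ell^t$. One traversal computes the **counterfactual losses** and **instantaneous regrets**

$$\ell_j^t[a]=\dot\ell^t[j,a]+\sum_{j'\in C_{j,a}}\langle\ell^t_{j'},x^t_{j'}\rangle,\qquad r_j^t=\langle\ell_j^t,x_j^t\rangle\mathbf 1-\ell_j^t.$$

We concatenate the regrets of all nodes and players into $r^t\in\mathbb R^N$. Its entries lie in $[-\Delta,\Delta]$. Unmarked norms are Euclidean.

Given a **cumulative regret** $R$, RM plays $x_j=[R_j]^+/\|[R_j]^+\|_1$, with the uniform strategy when $[R_j]^+=0$. Since $\langle x_j,r_j\rangle=0$ at every node, the resulting regret satisfies

$$\langle[R]^+,r\rangle=0.\tag{1}$$

Substituting the definition of $\ell_j^t$ and telescoping over the tree gives the standard identity

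$$\langle\dot\ell^t,\dot x^t-\dot x'\rangle=\sum_{j\in\mathcal J_i}\sum_a\dot x'[j,a]\,r_j^t[a]\tag{2}$$

for every strategy $\dot x'$ of player $i$.

For nonnegative weights $w_1,\dots,w_T$, not all zero, the **weighted average** draws $s$ with probability proportional to $w_s$ and plays the profile of iteration $s$. Define its **residual** by

$$\rho(w)=\frac{\big\|[\sum_sw_sr^s]^+\big\|}{\sum_sw_s}.$$

A pure sequence-form strategy has norm at most $\sqrt J$. By (2), the weighted average is therefore a $\sqrt J\rho(w)$-CCE. In a 2p0s game, the exploitability of the weighted average strategies equals the mean of the two normalized weighted regrets, so it is also at most $\sqrt J\rho(w)$.

### 2.3 CFR Variants

Table 1 lists the updates we compare. All start from $R^0=0$. Weighted CFR includes vanilla and Linear CFR. WCFR+ [Xu et al., 2024] includes CFR+ and DCFR+, since discounting the whole past is equivalent to increasing future weights.

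| Algorithm | Cumulative regret $R^t$ | Earlier weights |
|---|---|---|
| Weighted CFR | $R^{t-1}+w_tr^t$ | fixed |
| WCFR+ | $[R^{t-1}+w_tr^t]^+$ | fixed |
| **RW-CFR** | $\sum_{s\le t}w_sr^s$ | revised, nonnegative |

*Table 1: Each algorithm applies RM to $R^t$ and shares its weights across nodes and players.*

## 3 Slow Convergence When Weights Are Never Revised

Take a rock-paper-scissors game and give each action a copy that is better by a tiny amount. RM keeps cycling among the three types of action, so every new regret vector is large. A small weight barely registers the difference between copies. A large weight registers it, but enlarges the cycling regrets just as much. The difference stands out only when several past regrets are combined so that their large parts cancel.

The next theorem makes this obstruction precise. All proofs are in Appendix A.

**Theorem 1.** *There is a constant $c>0$ such that, for every $T$, some $6\times6$ zero-sum game with payoffs in $[-3,3]$ has the following property. Run simultaneous weighted CFR or WCFR+ with any positive weights shared by the players. Then every convex combination of the first $T$ profiles has exploitability at least $c/T$.*

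## 4 Minimizing Reweighted Counterfactual Regret

RW-CFR maintains a set $S$ of iterations whose weights can still change. Each has a **target** $c_s$, equal to twice the weight it first received. The algorithm makes the positive cumulative regret small while penalizing departures from these targets.

> **Algorithm 1: RW-CFR**
>
> **Input:** a game, a number of iterations $T$, and a memory limit $m\in\{0,1,\dots,\infty\}$.
>
> Set $S=\emptyset$ and $R=0$. For $t=1,\dots,T$:
>
> 1. Obtain $x^t$ from $R$ by RM, and compute $r^t$. If $r^t\le0$, return $x^t$.
> 2. Holding the other weights fixed, choose $w_s\ge0$ for $s\in S$, and $w_t>0$, to minimize
> $$\Big\|\Big[\sum_{s\le t}w_sr^s\Big]^+\Big\|^2+\sum_{s\in S}\Big(1-\frac{w_s}{c_s}\Big)^2-\frac12\ln w_t.\tag{3}$$
> 3. Set $c_t=2w_t$, $R=\sum_{s\le t}w_sr^s$, and $S=\{s\in S\cup\{t\}:w_s>0\}$.
> 4. If $|S|>m$, remove from $S$ an index with the largest target. Its weight is now **frozen**.
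>
> **Output:** the weighted average under the final weights.

The same weights serve for the regrets and the average. The rule does not use $T$, and multiplying all payoffs by a positive constant leaves the strategies unchanged.

If step 1 returns, then $x^t$ is an exact Nash equilibrium by (2). We assume below that this does not happen, and write $\rho_T$ for the residual after $T$ iterations.

Our guarantees follow from one bound. For $\lambda>0$, define the **effective dimension** of the observed regrets by

$$D_T(\lambda)=\max\Big\{|A|:\ A\subseteq\{1,\dots,T\},\ \det\Big(I+\frac1\lambda\sum_{s\in A}r^s(r^s)^\top\Big)\ge2^{|A|}\Big\}.$$

**Theorem 2.** *If $D_T(\lambda)\le\min\{m,T/8\}$, then RW-CFR satisfies $\rho_T\le\sqrt{8\lambda/T}$. This holds for every sequence of vectors $r^t$ satisfying (1), including adversarial ones.*

In bounded dimension, $D_T(\lambda)$ grows only logarithmically in $1/\lambda$. This gives the main result. Let $L$ be any upper bound on $\|r^1\|,\dots,\|r^T\|$.

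**Theorem 3.** *Let $m=\infty$. If $r^1,\dots,r^T$ span a space of dimension at most $d$, then*

$$\rho_T\le\frac{L}{\sqrt{d\,(2^{T/(8d)}-1)}}.\tag{4}$$

*In particular, in every finite perfect-recall game, the output is an $\epsilon$-CCE whenever*

$$T\ge8N\log_2\big(1+J\Delta^2/\epsilon^2\big).$$

*In a 2p0s game, its exploitability is then at most $\epsilon$.*

On the game of Theorem 1, RW-CFR therefore reaches exploitability below $c/T$ in $O(\log T)$ iterations. Large payoffs, such as those of the dominated actions that motivate Xu et al. [2024], enter only through a logarithm.

The algorithm does not need to know $d$. In a zero-sum matrix game of rank $k$, each player's regrets lie in the span of $\mathbf 1$ and $k$ further vectors. Thus $d\le2k+2$, and the number of actions also enters only through a logarithm.

Theorem 2 remains informative when $T$ or $m$ is much smaller than the dimension.

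**Theorem 4.** *RW-CFR satisfies the following bounds.*

*(a) For every $m$, $\rho_T\le L\sqrt{8/T}$.*

*(b) Suppose every $r^t$ is within distance $\delta$ of one subspace of dimension $k\ge1$. With $q=\min\{m+1,T/8\}$,*

$$\rho_T\le\frac5{\sqrt T}\max\big\{\delta,\ L\,2^{-q/(8k)}\big\}.$$

*(c) If $m=\infty$, then with $r^0=0$,*

$$\rho_T\le\frac{145}{T}\sqrt{\sum_{t=1}^T\|r^t-r^{t-1}\|^2}.$$

By (b), a memory of order $k\log(L/\delta)$ removes $k$ directions from the usual CFR bound. Part (c) has the form of the uniformly weighted predictive bounds of Farina et al. [2021] and Xu et al. [2024], with one norm taken over all nodes. It is evaluated on RW-CFR's own trajectory, although RW-CFR makes no predictions.

The weight rule also applies to other algorithms assembled from RM. One example is the trigger-regret construction of Farina et al. [2022] for **extensive-form correlated equilibrium** (EFCE), recalled in Appendix A.5. It requires one linear fixed point per player and iteration.

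**Theorem 5.** *In every finite perfect-recall game, Algorithm 1 with $m=\infty$, applied to the RM nodes of the trigger-regret construction, outputs an $\epsilon$-EFCE whenever $T\ge16N^2\log_2(1+(J+1)\Delta^2/\epsilon^2)$.*

The analysis gives a geometric reading of the weights. By (1), each traversal returns a hyperplane through the current point $[R]^+$, so CFR already supplies what a cutting-plane method needs. The targets scale these hyperplanes so that each retained one at least doubles a determinant. Only a few can then have small targets, and the total weight must grow rapidly. Aggressive discounting thus emerges without a schedule.

## 5 Lower Bounds and Cost

### 5.1 Lower Bounds

**Theorem 6.** *(a) Consider any deterministic algorithm on $p$ decision nodes with two actions each. An adversary choosing losses in $[0,1]$ can ensure that $\|r^t\|\le1$ for all $t\le T$, and that $\rho(w)\ge2^{-T/p}/(4\sqrt p)$ for all averaging weights $w$.*

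*(b) For every $n$, there is an $n$-player game with two actions per player with the following property. If each iteration applies RM to any nonnegative combination of past regrets, then no weighted average of the first $n$ profiles is an $\epsilon$-CCE for $\epsilon<1/n$.*

For $d\ge2$, taking $p=\min\{T,\lfloor d/2\rfloor\}$ in (a) shows that (4) is optimal against adversarial losses, up to a constant factor in $T$. Part (b) shows that the iteration count for games in Theorem 3 is optimal up to a logarithmic factor at $\epsilon=1/(2n)$.

### 5.2 Cost of an Iteration

Our theorems count traversals. Each iteration also solves (3), a convex program in at most $\min\{m+1,t\}$ variables. Frozen regrets can be merged into one running sum, so evaluating the objective and its gradient costs $O(N(|S|+1))$ operations and no traversal. In 2p0s games, frozen strategies can be merged in the same way.

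The program need not be solved exactly. Its optimality conditions are the equations below with every $b_s=1$.

**Theorem 7.** *Let $m=\infty$. Suppose each call to step 2 returns weights such that, with $c_t=2w_t>0$ and the new $R$,*

$$\frac{w_s}{c_s}=\big[b_s-c_s\langle[R]^+,r^s\rangle\big]^+\qquad(s\in S\cup\{t\})$$

*for some vector $b$, which may depend on $t$, with $\|b-\mathbf 1\|\le1/20$. Then Theorem 3 holds with $8$ replaced by $20$.*

## 6 Conclusions and Future Research

Revisable weights make plain CFR converge exponentially in every finite perfect-recall game, with an exponent determined by dimension alone. The price is storing past iterations and solving a convex program for their weights. We have run no experiments and make no claim about wall-clock performance.

Testing small memory limits on poker is a natural next step. It also remains to determine whether Theorem 1 extends to predictive or alternating updates. In particular, we do not settle whether a weighting sequence fixed in advance gives predictive weighted CFR+ an $O(1/T)$ rate.

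## A Proof of Theorems

### A.1 Proof of Theorem 1

*Proof.* The actions are pairs $(a,\sigma)\in\{1,2,3\}\times\{+1,-1\}$. For a number $\delta\in(0,1/2]$ chosen below, player 1's utility is

$$U_{(a,\sigma),(a',\sigma')}=B_{aa'}+\delta(\sigma-\sigma'),\qquad B=\begin{pmatrix}0&2&-1\\-2&0&1\\1&-1&0\end{pmatrix}.$$

Since $U$ is skew-symmetric, both players always have the same strategy $x$ and the same regret $r=Ux$. Put $y_a=x[a,+]+x[a,-]$ and $\mu=\sum_{a,\sigma}\sigma x[a,\sigma]$. Then

$$r[a,\sigma]=(By)_a+\delta(\sigma-\mu).$$

In this proof, $R^t\in\mathbb R^6$ denotes one player's cumulative regret. Let $g^t=[R^t]^+$ and $W_t=\sum_{s\le t}w_s$. Clipping is monotone and 1-Lipschitz, so both algorithms satisfy

$$0\le g^t[a,+]-g^t[a,-]\le2\delta W_t.\tag{5}$$

In particular, $\mu\ge0$ throughout. Moreover,

$$\langle g^t,g^{t-1}\rangle\ge\langle R^{t-1}+w_tr^t,g^{t-1}\rangle=\|g^{t-1}\|^2.$$

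Hence $\|g^t\|$ is nondecreasing, as also noted by Zhang et al. [2025].

*The iterates avoid the equilibrium of $B$.* The kernel of $B$ is spanned by $(1,1,2)$. Duplicate its entries to form the unit vector $z=(1,1,1,1,2,2)/\sqrt{12}$. Then

$$\langle z,r^t\rangle=-\delta\mu^t\|z\|_1\in[-3\delta,0].\tag{6}$$

Let $\mathcal C=\{g\ge0:\langle z,g\rangle\le\sqrt{11/12}\,\|g\|\}$. This set contains the uniform strategy and every nonnegative vector with a zero entry.

For weighted CFR, (6) gives $\langle z,R^t\rangle\le0$, so $g^t$ has a zero entry. For WCFR+, either $g^t$ has a zero entry or $g^t=g^{t-1}+w_tr^t$. In the latter case, the inner product with $z$ does not increase and the norm does not decrease. By induction, every $g^t$ and every $x^t$ lies in $\mathcal C$.

There is a constant $\gamma\in(0,1/6]$, independent of $\delta$, such that every strategy $x\in\mathcal C$ satisfies

$$\max_a|x[a,+]-x[a,-]|\le\gamma\quad\Longrightarrow\quad\max_a(By)_a\ge\gamma.\tag{7}$$

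Otherwise, compactness would give a strategy in $\mathcal C$ with equal copies and $By\le0$. Since $(1,1,2)By=0$, this forces $By=0$. Then $x$ is proportional to $z$, which is not in $\mathcal C$.

*The copies stay close.* Set $\delta=\gamma^2/(12T)$. We prove $\gamma w_t\le6\|g^t\|$ by induction on $t\le T$. The claim for earlier iterations gives

$$2\delta W_{t-1}\le\gamma\|g^{t-1}\|.$$

By (5), $x^t$ satisfies the premise of (7); for $t=1$ this holds because $x^1$ is uniform. Some entry of $r^t$ is therefore at least $\gamma$.

Every entry of $R^{t-1}$ is at least $-5\|g^{t-1}\|$. This is immediate for WCFR+. For weighted CFR, it follows from $z_e\ge1/4$ and

$$z_eR^{t-1}_e\ge\langle z,R^{t-1}\rangle-\langle z,g^{t-1}\rangle\ge-3\delta W_{t-1}-\|g^{t-1}\|\ge-\tfrac54\|g^{t-1}\|.$$

Thus $\|g^t\|\ge\gamma w_t-5\|g^{t-1}\|$, and monotonicity of the norm completes the induction.

Every iterate consequently has $\mu\le3\gamma\le1/2$, and so does every convex combination. Each player gains at least $\delta/2=\gamma^2/(24T)$ by moving all probability to the $+$ copies. ∎

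### A.2 Proof of Theorem 2

*Proof.* We first check that step 2 is well defined. The objective (3) is strictly convex. Let $F$ be the sum of its first two terms. The weights in $S$ are $O(1+\sqrt F)$, with constants depending on the data of the program. Since $r^t$ has a positive entry, the first term then gives $w_t=O(1+\sqrt F)$. On a sublevel set of $F-\frac12\ln w_t$, all weights are therefore bounded, and $w_t$ is bounded away from zero. A unique minimizer exists.

Write

$$u^s=c_sr^s,\qquad\theta_s=w_s/c_s,\qquad g=[R]^+,$$

so that $R=\sum_s\theta_su^s$. The gradient of $\|[R]^+\|^2$ with respect to $R$ is $2g$. The optimality conditions of (3) are therefore

$$\theta_s=[1-\langle g,u^s\rangle]^+\qquad(s\in S\cup\{t\}).\tag{8}$$

For $s=t$, stationarity reads $w_t\langle g,r^t\rangle=1/4$. With $c_t=2w_t$, this says $\theta_t=\langle g,u^t\rangle=1/2$, which is (8).

Using the weights after iteration $t$, define

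$$E_t=\sum_{s\le t}(2\theta_s-\theta_s^2)-\|g\|^2,\qquad E_0=0.$$

Lemma 1 below gives $E_T\ge T/4$.

Call $s$ *small* if $c_s\le\lambda^{-1/2}$. Let $S_t$ denote the set $S$ just after step 3 of iteration $t$. If $A\subseteq S_t$ consists of small indices, Lemma 2 gives

$$2^{|A|}\le\det\Big(I+\sum_{s\in A}u^s(u^s)^\top\Big)\le\det\Big(I+\frac1\lambda\sum_{s\in A}r^s(r^s)^\top\Big).$$

So each $S_t$ has at most $D_T(\lambda)$ small indices.

No small index is ever frozen. A frozen index has the largest target among $m+1$ members of some $S_t$. If it were small, all of them would be, contradicting $D_T(\lambda)\le m$. Hence at most $D_T(\lambda)\le T/8$ small indices have positive final weight.

For these indices, use $2\theta_s-\theta_s^2\le1$. For all others, use $2\theta_s-\theta_s^2\le2\sqrt\lambda\,w_s$. With $W=\sum_sw_s$, we obtain

$$\frac T4\le E_T\le\frac T8+2\sqrt\lambda\,W-\|g\|^2.$$

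It follows that

$$2\sqrt\lambda\,W\ge\|g\|^2+T/8\ge2\|g\|\sqrt{T/8}.$$

Since $\rho_T=\|g\|/W$, the theorem follows. ∎

In the two lemmas, unprimed quantities refer to the start of iteration $t$, with $\theta_t=0$. Primed quantities refer to the new weights.

**Lemma 1.** *$E_t\ge E_{t-1}+1/4$.*

*Proof.* Fix all targets, including $c_t$. Regard

$$Q(\vartheta)=\sum_{s\le t}(2\vartheta_s-\vartheta_s^2)-\Big\|\Big[\sum_{s\le t}\vartheta_su^s\Big]^+\Big\|^2$$

as a function of the nonnegative coordinates in $S\cup\{t\}$, holding the others fixed. Its partial derivatives at $\theta'$ are $2(1-\theta'_s-\langle g',u^s\rangle)$. By (8), these vanish where $\theta'_s>0$ and are nonpositive elsewhere. Hence $\langle\nabla Q(\theta'),\theta-\theta'\rangle\le0$.

The function $Q(\vartheta)+\|\vartheta\|^2$ is concave, so

$$E_{t-1}=Q(\theta)\le Q(\theta')-\|\theta-\theta'\|^2\le E_t-\tfrac14.$$

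The last step uses $\theta'_t-\theta_t=1/2$. ∎

**Lemma 2.** *For every $t$ and every $A\subseteq S_t$, $\det(I+\sum_{s\in A}u^s(u^s)^\top)\ge2^{|A|}$.*

*Proof.* Put $h=g'-g$ and $y_s=\langle h,u^s\rangle$. By (1) and (8), $y_t=1/2$.

Each $s\in S$ had positive weight after the previous iteration, so $\theta_s=1-\langle g,u^s\rangle>0$. Hence $\theta'_s=[\theta_s-y_s]^+$. The product $(\theta'_s-\theta_s)y_s$ is therefore nonpositive, and it equals $-y_s^2$ if $s\in S_t$.

The scalar inequality $([a]^+-[b]^+)^2\le([a]^+-[b]^+)(a-b)$ gives

$$\|h\|^2\le\langle h,R'-R\rangle=\sum_{s\in S}(\theta'_s-\theta_s)y_s+\tfrac12y_t.\tag{9}$$

With $M_t=I+\sum_{s\in S_t\setminus\{t\}}u^s(u^s)^\top$, this implies $h^\top M_th\le1/4$. By Cauchy–Schwarz,

$$\tfrac14=y_t^2\le(h^\top M_th)\big((u^t)^\top M_t^{-1}u^t\big).$$

Thus $(u^t)^\top M_t^{-1}u^t\ge1$ in every iteration.

Now add the terms $u^s(u^s)^\top$, $s\in A$, to $I$ in chronological order. An index never returns to $S$ after leaving it. So when $s$ is added, all earlier members of $A$ belong to $S_s$, and the current matrix $M$ satisfies $M\preceq M_s$. The addition multiplies the determinant by $1+(u^s)^\top M^{-1}u^s\ge2$. ∎

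### A.3 Proof of Theorem 3

*Proof.* The function $f(y)=y/(2^y-1)$ is decreasing for $y>0$. Take $\lambda>L^2f(T/(8d))$, and let $|A|=p\ge T/8$. The matrix $\sum_{s\in A}r^s(r^s)^\top$ has rank at most $d$ and trace at most $pL^2$. By the arithmetic–geometric mean inequality,

$$\det\Big(I+\frac1\lambda\sum_{s\in A}r^s(r^s)^\top\Big)\le\Big(1+\frac{pL^2}{d\lambda}\Big)^d<\Big(1+\frac{p/d}{f(p/d)}\Big)^d=2^p.$$

Hence $D_T(\lambda)<T/8$. Apply Theorem 2 and let $\lambda$ decrease to $L^2f(T/(8d))$ to obtain (4).

For a game, take $d=N$ and $L=\Delta\sqrt N$. By Section 2.2, the CCE error is at most

$$\sqrt J\rho_T\le\frac{\Delta\sqrt J}{\sqrt{2^{T/(8N)}-1}}.$$

The same bound holds for exploitability in a 2p0s game. It is at most $\epsilon$ for the stated $T$. ∎

### A.4 Proof of Theorem 4

*Proof.* The determinant defining $D_T(\lambda)$ equals $\det(I+G_A/\lambda)$, where $G_A$ is the Gram matrix of $(r^s)_{s\in A}$.

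(a) If $\lambda>L^2$, Hadamard's inequality gives $\det(I+G_A/\lambda)<2^{|A|}$ for every nonempty $A$. Thus $D_T(\lambda)=0$. Apply Theorem 2 and let $\lambda$ decrease to $L^2$.

(b) Set $\lambda=3\max\{\delta^2,L^22^{-q/(4k)}\}$. Let $|A|=p\ge q$ and $y=p/k$. Projecting onto the subspace and its complement gives $G_A=G^\parallel+G^\perp$. For positive semidefinite $X$ and $Y$, we have $\det(I+X+Y)\le\det(I+X)\det(I+Y)$. Therefore

$$\det(I+G_A/\lambda)\le\Big(1+\frac{yL^2}\lambda\Big)^k\Big(1+\frac{\delta^2}\lambda\Big)^p\le\Big(1+\frac y3\,2^{y/4}\Big)^k\Big(\frac43\Big)^p.$$

Since $2^{y/4}-2^{-y/4}\ge y(\ln2)/2\ge y/3$, the right side is at most $2^{p/2}(4/3)^p<2^p$. Thus $D_T(\lambda)<q$, and Theorem 2 applies. The claim follows from $\sqrt{24}<5$.

(c) Let $V=\sum_t\|r^t-r^{t-1}\|^2$, which is positive because $r^1\ne0$. Let $H$ be the matrix with rows $r^1,\dots,r^T$, and let $Z$ be the $T\times T$ lower shift matrix. Define

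$$K=(I-\tfrac89Z)^{-1}(I-Z)=I-\tfrac19\sum_{j\ge1}(\tfrac89)^{j-1}Z^j.$$

Then $\det K=1$ and $\|K\|_F^2\le18T/17$. Also $\|KH\|_F^2\le81V$, because $\|(I-Z)H\|_F^2=V$ and $(I-\frac89Z)^{-1}$ has operator norm at most $9$.

For $\lambda=2600V/T$, the arithmetic–geometric mean inequality gives

$$\det\Big(I+\frac{HH^\top}\lambda\Big)^{1/T}=\det\Big(KK^\top+\frac{KH(KH)^\top}\lambda\Big)^{1/T}\le\frac{18}{17}+\frac{81}{2600}<2^{1/8}.$$

The determinant defining $D_T(\lambda)$ is nondecreasing in $A$, so $D_T(\lambda)\le T/8$. Theorem 2 gives $\rho_T\le\sqrt{20800V}/T\le145\sqrt V/T$. ∎

### A.5 Proof of Theorem 5

*Proof.* Fix a player, a pair $\sigma=(j,a)$, and a sequence-form strategy $q$ on the subtree rooted at $j$, extended by zeros. The associated **trigger deviation** is

$$\phi_{\sigma,q}(\dot x)=\dot x-\dot x|_\sigma+\dot x[\sigma]q,$$

where $\dot x|_\sigma$ keeps only the entries at $\sigma$ and its descendants. It follows the recommended strategy until $a$ is recommended at $j$, and then plays $q$. This linear map sends the player's strategy polytope into itself. An $\epsilon$-EFCE is a distribution over pure profiles under which no trigger deviation with pure $q$ gains more than $\epsilon$.

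The construction gives each player one extra RM node, with strategy $\pi^t$ over the pairs $\sigma$. For each $\sigma$, it also keeps a copy of the corresponding subtree, whose RM nodes produce $q_\sigma^t$. The player uses a fixed point $\dot x^t$ of $\sum_\sigma\pi^t[\sigma]\phi_{\sigma,q_\sigma^t}$. One exists in the strategy polytope by Brouwer's theorem, and it can be found by linear programming.

The copy for $\sigma$ receives loss $\dot x^t[\sigma]\dot\ell^t$. Action $\sigma$ at the extra node receives loss $\langle\dot\ell^t,\phi_{\sigma,q_\sigma^t}(\dot x^t)\rangle$. By the fixed-point equation, the expected loss at that node is $\langle\dot\ell^t,\dot x^t\rangle$. Writing $r^t_{\rm extra}$ for its regret, we have

$$\langle\dot\ell^t,\dot x^t-\phi_{\sigma,q}(\dot x^t)\rangle=r^t_{\rm extra}[\sigma]+\dot x^t[\sigma]\langle\dot\ell^t,q_\sigma^t-q\rangle.$$

Apply (2) to the copy for $\sigma$. For pure $q$, the right side is then the sum of a fixed set of at most $J+1$ regret entries. By linearity, the weighted average is a $\sqrt{J+1}\,\rho_T$-EFCE.

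The concatenated regret vector satisfies (1). It has at most $N+N^2\le2N^2$ entries, each in $[-\Delta,\Delta]$. Applying (4) with $d=2N^2$ and $L=\Delta\sqrt d$ finishes the proof. ∎

### A.6 Proof of Theorem 6

*Proof.* (a) We use the classical bisection argument [Nemirovski and Yudin, 1983]. The adversary keeps an interval for each node, initially $[0,1]$. It visits the nodes cyclically and gives zero loss to those it is not visiting.

Let $y$ be the probability of the first action at the visited node. If $y$ is at most the midpoint of that node's interval, the adversary assigns loss $(0,1)$ and keeps the upper half. Otherwise it assigns $(1,0)$ and keeps the lower half. The regret is $(1-y,-y)$ in the first case and its negative in the second, so its norm is at most $1$.

Let $y_j^*$ be the midpoint of node $j$'s final interval, and concatenate the vectors $(y_j^*,1-y_j^*)$ into $z\ge0$. Then $\|z\|\le\sqrt p$. At every visit,

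$$\langle z,r^t\rangle=|y_j^*-y|\ge2^{-\lceil T/p\rceil-1}\ge2^{-T/p}/4.$$

The claim follows from $\langle z,R\rangle\le\sqrt p\,\|[R]^+\|$.

(b) Player $i$ chooses $\sigma_i\in\{+1,-1\}$ and has loss $-\sigma_i\sigma_{i+1}$, where $\sigma_{n+1}=1$. With $\mu_i=\mathbb E\sigma_i$,

$$r_i[+]=\mu_{i+1}(1-\mu_i),\qquad r_i[-]=-\mu_{i+1}(1+\mu_i).$$

By induction, $r_i[+]\ge0\ge r_i[-]$ in every iteration, and each $\mu_i$ is $0$ or $1$. Player $i$ has zero regret while player $i+1$ is uniform. Hence player $i$ is uniform through iteration $n-i+1$.

In each of the first $n$ iterations, we thus have $\mu_1=0$ and $\mu_{n+1}=1$, so $\sum_ir_i[+]\ge1$. Under any weighted average, some player gains at least $1/n$ by always playing $+1$. ∎

### A.7 Proof of Theorem 7

*Proof.* Let $\eta=1/20$, and use the notation of Appendix A.2. Let $b'$ and $b$ be the vectors from iterations $t$ and $t-1$.

In Lemma 1, we now have $\langle\nabla Q(\theta'),\theta-\theta'\rangle\le2\eta\|\theta-\theta'\|$. Since $\|\theta-\theta'\|\ge1/2$,

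$$E_t-E_{t-1}\ge\|\theta-\theta'\|^2-2\eta\|\theta-\theta'\|\ge\tfrac14-\eta=\tfrac15.$$

In Lemma 2, put $e_s=\theta'_s-\theta_s$ and $\xi_s=b'_s-b_s$ for $s\in S$. Then $\|\xi\|\le2\eta$ and $\theta'_s=[\theta_s+\xi_s-y_s]^+$. Hence $e_s^2\le e_s(\xi_s-y_s)$, and $y_s=\xi_s-e_s$ whenever $\theta'_s>0$. Inequality (9) gives

$$\|h\|^2+\|e\|^2\le2\eta\|e\|+y_t/2,$$

so $\sqrt{\|h\|^2+\|e\|^2}\le2\eta+\sqrt{y_t/2}$. By the triangle inequality, $\sqrt{h^\top M_th}\le4\eta+\sqrt{y_t/2}$. Since $y_t=b'_t-1/2\ge0.45$,

$$(u^t)^\top M_t^{-1}u^t\ge\Big(\frac{y_t}{4\eta+\sqrt{y_t/2}}\Big)^2\ge0.44>\sqrt2-1.$$

Lemma 2 therefore holds with $2^{|A|/2}$ in place of $2^{|A|}$.

Make the same replacement in the definition of $D_T$. The proof of Theorem 2 then gives $\rho_T\le\sqrt{10\lambda/T}$ whenever $D_T(\lambda)\le T/10$. As in Appendix A.3, this condition holds for every $\lambda>L^2y/(2^{y/2}-1)$, where $y=T/(10d)$. Taking the limit gives

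$$\rho_T\le\frac L{\sqrt{d\,(2^{T/(20d)}-1)}}.$$

The statements about games follow as before. ∎
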